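\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Integral dimension reduction can diverge where the Laplace
approximation converges: sharp rates for binary latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dimension Reduction Method (DRM) replaces a $q$-dimensional likelihood
integral by integrals of dimension at most $s$. It gives the Laplace
approximation at $s=0$ and adaptive Gauss--Hermite quadrature at $s=q$. We show
that, with the usual Cholesky standardization, it can diverge in between while
both ends are asymptotically exact. Consider a binary longitudinal model with a
nearly integrated latent process, positive loadings, of order $N$ expected
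successes per subject and predictor variances of order $1/N$. The relative error
is $O(1/N)$ when $s/N$ is small. When $s/N\to\infty$ and $s\le\sqrt{Nq}$, it is
$(s/N)^{(1+o(1))s}$ for typical responses and most values of a common intercept.
We also find the exact exponential growth rate of the worst-case error, as a
function of $s/q$, over binary models whose total predictor variance tends to
zero more slowly than $1/q$. For any fixed number of nodes other than 1, 3 and 5,
removing a single dimension can produce an exponentially large error. Finally,
with the reduced integrals computed exactly, we give an example in which the
number of dimensions that can be removed has a sharp threshold of order
$\sqrt{q/\log q}$.
\end{abstract}

\section{Introduction}

Repeated binary measurements are often described through an unobserved process
that evolves over time, so that the number of latent variables grows with the
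number of occasions. Such models belong to the class of Generalized Linear Latent
Variable Models (GLLVMs). Given a vector $b$ of $q$ latent variables, the
responses $y_i\in\{0,1\}$ of a subject are independent, and a pattern $y$ has
probability
\begin{equation}\label{marg}
f(y)=\int_{\mathbb R^q}g(y\mid b)h(b)\,db,\qquad
g(y\mid b)=\prod_i\frac{e^{y_i\eta_i}}{1+e^{\eta_i}},\qquad
\eta=\alpha_0+\Lambda b .
\end{equation}
Here $\alpha_0$ contains the intercepts, $\Lambda$ contains the loadings, and $h$
is the $N(0,\Psi)$ density with $\Psi$ positive definite.

The standard tools for evaluating (\ref{marg}) are the Laplace approximation and
Adaptive Gauss--Hermite (AGH) quadrature. For fixed $q$, their error rates are
given by \citet{JA20} and \citet{BST24}, and \citet{BTS22} proved that the Laplace
rate is attained. \citet{SM95} and \citet{Og21} studied the Laplace approximation
when $q$ grows. \citet{Ni26} showed that AGH can fail when the curvature at the
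mode vanishes, which cannot happen in (\ref{marg}).

AGH has a cost exponential in $q$. To avoid it, \citet{BCR15,BCR17} adapted the
Dimension Reduction Method (DRM) of \citet{XR04} to GLLVMs, and \citet{BC23}
applied it to latent autoregressive models for counts. The DRM combines integrals
over sections through the mode of dimension at most $s$, and runs from Laplace
($s=0$) to AGH ($s=q$). \citet{BCR15} argue that it improves on the Laplace
approximation because it retains more terms of a Taylor series, and that it is
asymptotically as accurate as AGH. Their asymptotics keep $q$ fixed, whereas the
method is meant for large $q$, and in particular for longitudinal data.

The closest earlier negative result that we know is due to \citet{Ra14}. For a
randomly chosen anchor point, he showed that the underlying truncated expansion
has an expected squared error at least $2^{s+1}$ times that of the ANOVA
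expansion, and that this error need not decrease with $s$. That result concerns
the approximation of general functions. It leaves open what happens to the
integral of a log-concave function anchored at its mode and standardized by its
Hessian, and it involves no quadrature rule.

We show that the comparisons of \citet{BCR15} cannot be extended to growing $q$,
even in models where Laplace and AGH are both asymptotically exact. Our first
result concerns their longitudinal model, with a persistent latent process,
infrequent successes and small positive loadings. It locates, up to a constant
factor, the order $s$ at which the DRM breaks down, and gives the leading term of
the logarithm of the error over a range of higher orders. The second gives the
exact worst-case exponential rate over a class of nearly Gaussian integrands, up
to $s=q-1$. The third shows that computing the reduced integrals exactly does not
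remove the problem.

Section 2 recalls the method. Section 3 treats longitudinal models, Section 4
treats the worst case, and Section 5 discusses the scope of the results. The
proofs are in Appendices A and B.

\section{Likelihood approximation by the DRM}

Let $\hat b$ maximize $L(b)=\log g(y\mid b)+\log h(b)$, and let $\hat C$ be the
lower triangular Cholesky factor of $\hat\Sigma=-L''(\hat b)^{-1}$. Put
$A=\Lambda\hat C$, and let $\pi_i$ be the success probability of response $i$ at
$\hat b$. The substitution $b=\hat b+\hat Cx$ gives
\[
f=f_L\,\E e^{\nu(Z)},\qquad Z\sim N(0,I_q),\qquad
f_L=(2\pi)^{q/2}|\hat\Sigma|^{1/2}e^{L(\hat b)},
\]
where
\begin{equation}\label{nu}
\nu(x)=-\sum_iR\{\pi_i,(Ax)_i\},\qquad
R(u,t)=\log\{1+u(e^t-1)\}-ut-\tfrac12u(1-u)t^2 .
\end{equation}
Thus $R(u,t)$ is the remainder of the logarithm after its quadratic Taylor
polynomial in $t$.

Let $\mu$ be the Gauss--Hermite rule for $N(0,1)$ with a fixed number $m\ge2$ of
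nodes, viewed as a probability measure, and let $x_*$ be its largest node. For a
function $F$ on $\mathbb R^q$ and $S\subset\{1,\dots,q\}$, define
\[
\Delta_SF=\int F(x)\prod_{k\in S}(\mu-\delta_0)(dx_k)
\prod_{k\notin S}\delta_0(dx_k),\qquad
D_k=\sum_{|S|=k}\Delta_S,\qquad Q_s=\sum_{k=0}^sD_k,
\]
where $\delta_0$ is the unit mass at zero. The DRM approximation of order $s$ is
\[
\tilde f_s=f_L\,Q_se^{\nu},\qquad 0\le s\le q .
\]
For $s<q$, expanding the products gives each $j$-dimensional section integral the
coefficient $(-1)^{s-j}\binom{q-j-1}{s-j}$, which is the form used by
\citet{BCR15}.

Two elementary facts will be needed. The first is due to \citet{XR04} and is
immediate from the definition: for a monomial $x^\beta$,
\begin{equation}\label{mono}
Q_sx^\beta=
\begin{cases}
\prod_k\int t^{\beta_k}\mu(dt)&\text{if $x^\beta$ contains at most $s$ variables},\\
0&\text{otherwise}.
\end{cases}
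\end{equation}
Second, $\mu$ is symmetric with unit variance, and by the error formula for Gauss
quadrature its even moments do not exceed the normal ones. Hence, if $X$ has
independent coordinates with law $\mu$ or $N(0,1)$, then
\begin{equation}\label{subg}
\E e^{u^TX}\le e^{|u|^2/2},\qquad \E e^{X^TMX/2}\le\det(I-M)^{-1/2}
\end{equation}
for every symmetric $M$ with eigenvalues in $[0,1)$. The second bound follows from
the first by taking $u=M^{1/2}Z$, with $Z$ independent of $X$, and averaging.

\section{Asymptotic properties of the DRM in longitudinal models}

In the longitudinal model of \citet[Section 5.2]{BCR15}, $p$ items are observed on
$T$ occasions, and
\begin{equation}\label{long}
\eta_{jt}=\alpha_{0j}+\alpha_jz_t+u_j,\qquad z_t=\phi z_{t-1}+\varepsilon_t .
\end{equation}
The variables $z_1\sim N(0,\sigma_1^2)$, $\varepsilon_t\sim N(0,1)$ and
$u_j\sim N(0,\sigma_{u_j}^2)$ are independent. The latent vector is
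$b=(z_1,\dots,z_T,u_1,\dots,u_p)$, so that $q=T+p$. We write
$\alpha_{0j}=\log(\lambda w_j)$, where $\log\lambda$ is a common intercept. For
fixed $p$, large $T$ and $1\le N\le T$, we consider
\begin{equation}\label{regime}
\begin{gathered}
\phi=1+O(1/T),\qquad w_j\asymp N/T,\qquad 0<\alpha_j\asymp(NT)^{-1/2},\\
\sigma_1^2=O(T),\qquad \sigma_{u_j}^2=O(1/N).
\end{gathered}
\end{equation}
A subject then has of order $N$ expected successes. The predictor drifts by an
amount of order $N^{-1/2}$ over the study, which is the scale that so many
successes can detect. Equivalently, the loadings are of order one and the
innovation variance is of order $1/(NT)$. By symmetry, successes may be replaced
by failures.

Only a few features of (\ref{long}) matter. In the general model (\ref{marg}),
write $\alpha_{0i}=\log(\lambda w_i)$ and $G=\Lambda C_0$, where $C_0$ is the lower
Cholesky factor of $\Psi$. For numbers $B\ge1$ and $N\ge1$, we assume the following.
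\begin{enumerate}
\item[(C1)] $\sum_iw_i\le BN$ and $0<w_i\le BN/q$.
\item[(C2)] $0\le G_{ik}\le c_k/\sqrt N$, where $c_k=B$ for at most $B$ indices and
$c_k=B/\sqrt q$ for the others.
\item[(C3)] There are sets $\mathcal I$ and $\mathcal K$, with
$\sum_{i\in\mathcal I}w_i\ge N/B$ and $|\mathcal K|\ge q/B$, such that
$G_{ik}\ge1/(B\sqrt{Nq})$ for $i\in\mathcal I$ and $k\in\mathcal K$.
\item[(C4)] The response pattern satisfies $\sum_iy_i\le BN$.
\end{enumerate}
In (\ref{long}), the nonzero entries in row $(j,t)$ of $G$ are
$\alpha_j\sigma_1\phi^{t-1}$, $\sigma_{u_j}$, and $\alpha_j\phi^{t-k}$ for
$2\le k\le t$. So (\ref{regime}) implies (C1)--(C3), with
$\mathcal I=\{(j,t):t>T/2\}$, $\mathcal K=\{k:2\le k\le T/2\}$, and $B$ independent
of $N$ and $T$. Under (C1) and (C2), data generated with any $\lambda\le B$ satisfy
\begin{equation}\label{count}
\E\sum_iy_i\le\lambda\sum_iw_i\exp\{(GG^T)_{ii}/2\}=O(N).
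\end{equation}
Thus (C4) holds with probability as close to one as desired after $B$ is enlarged.

\begin{theorem}[\textbf{Breakdown of the DRM}]\label{T1}
There are positive constants $c$, $C$ and $K_0$, depending only on $m$ and $B$,
such that the following hold under (C1)--(C4).
\begin{enumerate}
\item[(a)] If $s=q$ or $0\le s\le cN$, then $|\tilde f_s/f-1|\le C/N$ for all
$\lambda\in(0,B]$.
\item[(b)] If $K=s/N\ge K_0$ and $s\le\sqrt{Nq}$, then for every $\epsilon\in(0,1)$
\begin{equation}\label{main}
\left\{\frac{K}{(\log K)^{C\log(2/\epsilon)}}\right\}^{s}
\le\left|\frac{\tilde f_s}{f}\right|\le(CK)^s .
\end{equation}
The upper bound holds for all $\lambda\in(0,B]$. The lower bound holds for all
$\lambda\in(0,B]$ outside a set of Lebesgue measure at most $\epsilon$, which may
depend on $s$, on $y$ and on the other parameters.
\end{enumerate}
\end{theorem}

As $N\to\infty$, Laplace and AGH are both asymptotically exact. Between them, the
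DRM breaks down once $s$ exceeds a fixed multiple of $N$, and the logarithm of its
error is asymptotic to $s\log(s/N)$ as $s/N\to\infty$.

The success probabilities need not tend to zero. Take $N=\tau T$ in
(\ref{regime}), with $\tau$ a sufficiently small constant, so that the intercepts
can be kept fixed. For $s=\lfloor\sqrt\tau\,T\rfloor$ and most $\lambda$, the
relative error of the DRM is exponentially large in $T$, while that of the Laplace
approximation is $O(1/T)$.

When $N$ grows slowly, the divergence also occurs at the parameter value that
generated the data.

\begin{cor}[\textbf{Divergence at the true parameter}]\label{C1}
Consider a sequence of models satisfying (C1)--(C3) with fixed $B$. Draw $\lambda$
uniformly from $(0,B]$, and draw $y$ from the model with that value of $\lambda$.
If $s\to\infty$, $s\le\sqrt{Nq}$ and $N\le\log s$, then
\[
\frac{\log|\tilde f_s(y;\lambda)/f(y;\lambda)|}{s\log s}\to1
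\quad\text{in probability}.
\]
\end{cor}

Both results are proved in Appendix A. The difficulty is that $\tilde f_s$ is a sum
of many large terms of both signs, at nodes that depend on the data. We continue
it analytically to a small negative value of $\lambda$. There all Taylor
coefficients of $e^\nu$ are nonnegative, so no cancellation is possible. The
resulting lower bound nearly matches an upper bound valid on a complex domain, and
Cartan's minimum modulus estimate carries it back to positive $\lambda$. The idea
of reversing the sign of a parameter to explain the divergence of a perturbation
series goes back to \citet{Dy52}.

\section{Worst-case results}

Theorem \ref{T1} does not cover $s$ close to $q$, where the DRM might be expected
to agree with AGH. We now treat that range as well.

\subsection{A fixed number of nodes}

Let $\mathcal E_q(s,v)$ be the supremum of $|\tilde f_s/f-1|$ over all response
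patterns and all models (\ref{marg}) with $q$ latent variables, any number of
responses, and $\sum_i\operatorname{Var}(\eta_i)\le v$. Put
\[
\kappa=2(1-\mu\{0\}),\qquad H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho).
\]

\begin{theorem}[\textbf{Exact exponential rate}]\label{T2}
Let $q\to\infty$, $v\to0$ and $qv\to\infty$. Then $\mathcal E_q(0,v)$ and
$\mathcal E_q(q,v)$ are $O(v)$. If $s<q$ and $s/q\to\rho\in[0,1]$, then
\begin{equation}\label{rate}
\frac1q\log\{1+\mathcal E_q(s,v)\}\to\max\{0,\;H(\rho)+\rho\log\kappa\}.
\end{equation}
\end{theorem}

The upper bound uses only that the integrand is at most $e^{o(q)}$ at the nodes. On
the exponential scale, nearly Gaussian logistic likelihoods are therefore as
difficult for the DRM as arbitrary bounded functions.

The central weight $\mu\{0\}$ is zero for even $m$ and $(m-1)!!/m!!$ for odd $m$.
Hence $\kappa>1$ unless $m=3$ or $m=5$, and in that case the worst-case error at
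$s=q-1$ is $\kappa^{q+o(q)}$. Table \ref{tab} lists some values. Among rules with
an odd number of nodes, adding nodes makes the rate worse.

\begin{table}[ht]
\centering
\caption{The exponent in (\ref{rate}) for several rules}\label{tab}
\begin{tabular}{lccccc}\hline
Nodes $m$&3&5&7&11&even\\\hline
$\kappa$&$2/3$&$14/15$&$38/35$&$874/693$&$2$\\
Positive at least for $\rho$ in&$(0,0.88]$&$(0,0.98]$&$(0,1]$&$(0,1]$&$(0,1]$\\\hline
\end{tabular}
\end{table}

The rate is attained by a Gaussian Markov chain observed through two items at its
last occasion. Let $U$ be the $q\times q$ lower triangular matrix of ones, and let
$e_q$ be the last coordinate vector. For $v_0\in(0,1]$ and $a=\sqrt{v_0/q}$, set
\begin{equation}\label{ex}
\Psi^{-1}=(UU^T)^{-1}-\tfrac12a^2e_qe_q^T,\qquad \eta_1=\eta_2=ab_q,\qquad
y_1+y_2=1 .
\end{equation}
The matrix is positive definite because $qa^2<2$, and
$\operatorname{Var}(\eta_i)=v_0/(1-v_0/2)$. For Theorem \ref{T2} we take $v_0=v/4$.

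When the rate is positive, the proof shows that $\tilde f_s$ has sign $(-1)^s$ in
this example for large $q$. The event $y_1+y_2=1$ has probability tending to $1/2$.
For odd $s$, the approximate log-likelihood of $n$ subjects is therefore undefined
at the true parameter with probability at least $1-\{1/2+o(1)\}^n$.

The small number of items is not essential to Theorem \ref{T2}. Items with zero
loadings do not change $\tilde f_s/f$, and this ratio is continuous in the
parameters. We may therefore attach several items with sufficiently small nonzero
loadings to each factor. This gives a model with simple structure and more items
than factors.

\subsection{Exact reduced integrals}

Now replace $\mu$ by $N(0,1)$, so that every section integral is exact and
$\tilde f_q=f$.

\begin{theorem}[\textbf{Number of removable dimensions}]\label{T3}
Consider (\ref{ex}) with fixed $v_0\in(0,1]$ and exact section integrals. Then
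$1\le f/\tilde f_0\le(1-v_0/2)^{-1/2}$. Let
\[
r_q=2\pi\sqrt{\frac{q}{v_0\log q}},
\]
fix $\epsilon\in(0,1)$, and let $q\to\infty$. If $q-s\le(1-\epsilon)r_q$, then
$\tilde f_s/f\to1$. If $q-s\ge(1+\epsilon)r_q$ and $s\to\infty$, then
$(-1)^s\tilde f_s/f\to+\infty$.
\end{theorem}

Theorems \ref{T2} and \ref{T3} are proved in Appendix B.

\section{Conclusions}

The DRM connects the Laplace approximation to AGH, but its accuracy need not lie
between theirs. The examples share one mechanism. Persistence spreads a predictor
over many Cholesky coordinates, each of which has a small effect. Keeping the terms
with at most $s$ variables then resembles integrating a Taylor polynomial of degree
$2s$, and these integrals diverge. Any guarantee that holds uniformly in $s$ and $q$
must exclude this behavior. Log-concavity, an accurate Laplace approximation and
exact section integrals do not exclude it.

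The results have three limitations. They concern the Cholesky standardization, and
other square roots of $\hat\Sigma$ may behave differently. They describe the
approximate likelihood, and do not give the limit of its maximizer. Finally, they
are asymptotic, and say nothing against the fits with $q\le8$ reported by
\citet{BCR15}. Indeed, Theorem \ref{T1}(a) shows that low orders are safe under its
assumptions.

\appendix
\section{Proofs for Section 3}

In this appendix, $c$ and $C$ are positive constants that depend only on $m$ and
$B$ and may change from line to line. By (C2), $\sum_kc_k^2\le C$. Put
$W=\operatorname{diag}\{\pi_i(1-\pi_i)\}$ and $E=G^TWG$. At $\lambda=0$ we set
$\pi_i=0$ and $A=G$.

\subsection{Three lemmas}

\begin{lemma}\label{cont}
For $\lambda\in[0,B]$,
\begin{equation}\label{bds}
|\pi_i|\le Cw_i,\qquad |A_{ik}|\le Cc_k/\sqrt N .
\end{equation}
There are constants $c,\delta>0$ such that, if $\max_iw_i\le c$, then $\pi_i$ and
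$A$ extend holomorphically to
\[
\Omega=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,B])<2\delta\}
\]
and satisfy (\ref{bds}) there. At $\lambda=-\delta$ they are real, $A\ge G$
entrywise, and $\pi_i=-\theta_i/(1-\theta_i)$ with $cw_i\le\theta_i\le Cw_i$.
\end{lemma}

\begin{proof}
\emph{The mode.} Put $V=GG^T$, so that $0\le V_{ij}\le C/N$. By strict concavity of
$L$, the vector $\zeta=\Lambda\hat b$ is the unique real solution of
\[
\Phi(\zeta,\lambda):=\zeta-V\{y-\pi(\zeta,\lambda)\}=0,\qquad
\pi_i(\zeta,\lambda)=\frac{\lambda w_ie^{\zeta_i}}{1+\lambda w_ie^{\zeta_i}} .
\]
At $\lambda=0$ the solution is $Vy$. For $\lambda\in[0,B]$, (C4) gives
$\zeta_i\le C$. Hence $\pi_i\le Cw_i$, and then (C1) gives $\zeta_i\ge-C$. The
Jacobian of $\Phi$ in $\zeta$ is $I+VW$, with inverse
\[
I-G(I+E)^{-1}G^TW .
\]
Since $E$ is positive semidefinite, the entries of $G(I+E)^{-1}G^T$ are at most
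$C/N$ in absolute value. Since $\tr W\le CN$, the inverse Jacobian has norm at most
$C$ as an operator for the maximum norm.

Suppose that $\max_iw_i$ is small. For complex $\zeta'$ and $\lambda'$ with
$\|\zeta'-\zeta\|_\infty\le1$ and $|\lambda'|\le B+1$, we then have
$|\lambda'w_ie^{\zeta_i'}|\le1/2$. The derivatives of $\pi_i$ of order at most two
are $O(w_i)$ on this set, so the first two derivatives of $\Phi$ are bounded by $C$
in the maximum norm. With $W$ evaluated at $(\zeta,\lambda)$, the map
\[
\zeta'\mapsto\zeta'-(I+VW)^{-1}\Phi(\zeta',\lambda')
\]
is therefore a contraction of a ball of constant radius about $\zeta$, whenever
$|\lambda'-\lambda|<2\delta$ and $\delta$ is a small enough constant. Its fixed
point is holomorphic in $\lambda'$, real for real $\lambda'$, and within
$C|\lambda'-\lambda|$ of $\zeta$. These local solutions agree for positive
$\lambda'$, so they define one holomorphic function on $\Omega$. This proves the
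claims about $\pi_i$, with $\theta_i=\delta w_ie^{\zeta_i(-\delta)}$. It also gives
$|W_{ii}(\lambda')-W_{ii}(\lambda)|\le Cw_i|\lambda'-\lambda|$.

\emph{The Cholesky factor.} For $\lambda\in[0,B]$ we have
$\hat\Sigma=C_0(I+E)^{-1}C_0^T$. So $A=G\mathcal L$, where $\mathcal L$ is the lower
Cholesky factor of $(I+E)^{-1}$. Let $E_k$ be the principal submatrix of $E$ on the
indices $k,\dots,q$, and put $M_k=(I+E_k)^{-1}$. For a normal vector with precision
$I+E$, the matrix $M_k$ is the conditional covariance of these coordinates given
the earlier ones. Hence
\begin{equation}\label{chol}
\mathcal L_{lk}=(M_k)_{lk}\big/\sqrt{(M_k)_{kk}},\qquad l\ge k .
\end{equation}
Define $\|M\|_*=\max_{j,l}|M_{jl}|/(c_jc_l)$. Then
$\|MM'\|_*\le C\|M\|_*\|M'\|_*$. By (C1) and (C2), $\|E\|_*\le C$ and
$\|E(\lambda')-E(\lambda)\|_*\le C|\lambda'-\lambda|$.

For $\lambda\in[0,B]$ the spectral norm of $M_k$ is at most one. The identity
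$M_k=I-E_k+E_kM_kE_k$ and the Cauchy--Schwarz inequality give $\|M_k-I\|_*\le C$.
Moreover $(M_k)_{kk}\ge1/(1+E_{kk})\ge c$. After reducing $\delta$, the Neumann
series
\[
M_k(\lambda')=\sum_{n\ge0}
\big[-M_k(\lambda)\{E_k(\lambda')-E_k(\lambda)\}\big]^nM_k(\lambda)
\]
converges for $|\lambda'-\lambda|<2\delta$, and
$\|M_k(\lambda')-M_k(\lambda)\|_*\le C\delta$. In particular the real part of
$(M_k)_{kk}$ stays above a positive constant. Thus (\ref{chol}), with the principal
square root, extends holomorphically to $\Omega$. In both the real and the complex
case, $|\mathcal L_{lk}|\le C(1_{\{l=k\}}+c_lc_k)$, which gives the bound on $A$.

Finally, at $\lambda=-\delta$ we have $W_{ii}<0$, so $E\le0$ entrywise. The Neumann
series about zero gives $M_k=\sum_n(-E_k)^n\ge I$ entrywise. Hence
$\mathcal L\ge I$ and $A\ge G$ entrywise.
\end{proof}

\begin{lemma}\label{cauchy}
Let $F$ be holomorphic in a neighborhood of the polydisc $\{\|t\|_\infty\le2d\}$,
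and let $|F|\le M$ on this polydisc. Let $k\ge1$. Suppose that $|A_{il}|\le a_l$,
with $a_l>0$, and that $x_*\sum_{l\in S}a_l\le d$ whenever $|S|=k$. Then
\[
|D_kF(A\,\cdot)|\le M\Big(\frac{ek}{d^2}\sum_la_l^2\Big)^k .
\]
\end{lemma}

\begin{proof}
By Taylor's formula, the integral of a function against $\mu-\delta_0$ is the
integral of its second derivative against a positive measure of mass $1/2$ on
$[-x_*,x_*]$. Apply this in each coordinate of $S$. Cauchy's inequality with radii
$d/(ka_l)$ then gives $|\Delta_SF(A\,\cdot)|\le M\prod_{l\in S}(ka_l/d)^2$. Now use
$\sum_{|S|=k}\prod_{l\in S}a_l^2\le(\sum_la_l^2)^k/k!$ and $k!\ge(k/e)^k$.
\end{proof}

\begin{lemma}\label{cartan}
Let $F$ be holomorphic on $\Omega$, with $|F|\le1$ and $|F(-\delta)|\ge e^{-M}$. For
$\epsilon\in(0,1)$, we have $|F|\ge e^{-CM\log(2/\epsilon)}$ on $[0,B]$, outside a
set of measure at most $\epsilon$.
\end{lemma}

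\begin{proof}
We use Cartan's estimate in the following form \citep[Chapter I, Theorem 11]{Le64}.
Let $\varphi$ be holomorphic on $|z|\le2ed$, with $\varphi(0)=1$, and let
$0<\beta\le3e/2$. Then, on $|z|\le d$ and outside discs whose radii sum to at most
$4\beta d$,
\[
\log|\varphi(z)|\ge-\Big(2+\log\frac{3e}{2\beta}\Big)
\log\max_{|z'|\le2ed}|\varphi(z')| .
\]
Take $d=\delta/6$, so that discs of radius $2ed$ centered in $[-\delta,B]$ lie in
$\Omega$. Suppose that $z\in[-\delta,B]$ and $|F(z)|\ge e^{-M'}$. Applying the
estimate to $F(z+\cdot)/F(z)$, with $\beta=1/32$, gives a point of $[z+d/2,z+d]$ at
which $|F|\ge e^{-CM'}$. Starting from $-\delta$, a bounded number of such steps
produces points $z_j$ with $|F(z_j)|\ge e^{-CM}$ whose intervals $[z_j,z_j+d]$ cover
$[0,B]$. Apply the estimate once more at each $z_j$, with $\beta=c\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}(a)}

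Let $X$ be as in (\ref{subg}). For $u\in[0,1]$, the third and fourth derivatives of
$R(u,\cdot)$ at $t$ are bounded in absolute value by $ue^{|t|}$. Hence
\[
|R(u,t)|\le u|t|^3e^{|t|},\qquad |R(u,t)+R(u,-t)|\le ut^4e^{|t|}.
\]
By (\ref{bds}), $\sum_i\pi_i\le CN$, and each $(AX)_i$ is symmetric and sub-Gaussian
with variance parameter at most $C/N$. It follows that $|\E\nu(X)|\le C/N$, and that
$\nu(X)$ has $L^r$ norm $O(N^{-1/2})$ for each fixed $r$.

Convexity of $\log\{1+u(e^t-1)\}$ in $t$ gives $\nu(x)\le x^TA^TWAx/2$. The matrix
$A^TWA=\mathcal L^TE\mathcal L$ has the same eigenvalues as $E(I+E)^{-1}$, and
$\tr E\le C$. These eigenvalues are thus at most $1-c$, and their sum is at most
$C$. By (\ref{subg}), $\E e^{r\nu(X)}\le C$ for some constant $r>1$. We now use
$e^\nu\le1+\nu+\nu^2(1+e^\nu)$ and H\"older's inequality for an upper bound, and
Jensen's inequality for a lower bound. This gives
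\begin{equation}\label{ends}
e^{-C/N}\le\E e^{\nu(X)}\le1+C/N ,
\end{equation}
which settles the cases $s=0$ and $s=q$.

For $1\le k\le cN$, with $c$ small, we apply Lemma \ref{cauchy} to
\begin{equation}\label{Fdef}
F(t)=\exp\Big\{-\sum_iR(\pi_i,t_i)\Big\},\qquad a_l=Cc_l/\sqrt N .
\end{equation}
Here $\sum_la_l^2\le C/N$, so $x_*\sum_{l\in S}a_l\le C\sqrt{k/N}$ when $|S|=k$. For
complex $|t|\le1/3$, we have $|R(u,t)|\le Cu|t|^3$, and $R(u,t)$ differs from its
cubic term by at most $Cu|t|^4$. The choice $d=(k/N)^{1/3}$ is therefore
admissible, with $M=e^{Ck}$, and gives
\[
|D_ke^\nu|\le(Ck/N)^{k/3}.
\]
For small $c$, the sum of these bounds over $3\le k\le cN$ is at most $C/N$.

For $k=1,2$, first subtract from $F$ its constant and cubic terms, both of which
$D_k$ annihilates. Take $d$ to be a sufficiently large constant multiple of
$N^{-1/2}$. Then Lemma \ref{cauchy} applies with $M=C/N$, and gives
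$|D_ke^\nu|\le C/N$. Thus $|Q_se^\nu-1|\le C/N$, and (\ref{ends}) completes the
proof. \qed

\subsection{Proof of Theorem \ref{T1}(b)}

The assumptions give $K\le s\le q/K$ and $w_i\le B/K^2$. So Lemma \ref{cont}
applies on $\Omega$ when $K_0$ is large. Write $P(\lambda)=Q_se^\nu$, with $\nu$
defined by (\ref{nu}) and the continued values of $\pi_i$ and $A$.

\emph{Upper bound on $\Omega$.} Take $F$ and $a_l$ as in (\ref{Fdef}). For
$|S|\le s$, (C2) gives
\[
x_*\sum_{l\in S}a_l\le C(1+s/\sqrt q)/\sqrt N\le d
\]
for a constant $d$. For large $K_0$, we have $|\pi_i(e^t-1)|\le1/2$ on $|t|\le2d$.
Hence $P$ is holomorphic on $\Omega$, and $|R(\pi_i,t)|\le Cw_i$ on $|t|\le2d$.
Lemma \ref{cauchy}, with $M=e^{CN}$, gives
\begin{equation}\label{up}
|P(\lambda)|\le1+e^{CN}\sum_{k=1}^s(Ck/N)^k\le(C_1K)^s,\qquad\lambda\in\Omega,
\end{equation}
for a constant $C_1\ge1$.

\emph{Lower bound at $-\delta$.} At this point
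$1+\pi_i(e^t-1)=(1-\theta_ie^t)/(1-\theta_i)$, so
\[
-R(\pi_i,t)=\sum_{n\ge3}\frac{t^n}{n!}\sum_{j\ge1}j^{n-1}\theta_i^j .
\]
For large $K_0$ this series converges on $|t|\le2d$. Since $A\ge G\ge0$, all Taylor
coefficients of $\nu$ are nonnegative. By (C3), they are at least those of
\[
cN\sum_{n\ge3}\frac1{n!}\Big(\frac1{B\sqrt{Nq}}\sum_{k\in\mathcal K}x_k\Big)^n .
\]
This comparison of coefficients is preserved by exponentiation. The Taylor series
of $e^\nu$ converges absolutely at the nodes of $Q_s$, and by (\ref{mono}) every
monomial makes a nonnegative contribution. We keep only the monomials
$\prod_{k\in S}x_k^2$ with $S\subset\mathcal K$ and $|S|=s$. Since
$s\le q/K\le|\mathcal K|$, we obtain
\begin{equation}\label{low1}
P(-\delta)\ge\binom{|\mathcal K|}{s}\frac{(2s)!}{2^s(B^2Nq)^s}\,\beta_{2s}
\ge(cK)^s\beta_{2s},
\end{equation}
where $\beta_{2s}$ is the coefficient of $t^{2s}$ in
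$\exp(cN\sum_{n\ge3}t^n/n!)$.

Let $\ell=\lceil\log K\rceil\ge3$ and $j=\lfloor2s/\ell\rfloor$, so that
$1\le j\le s$. Write $2s=n_1+\dots+n_j$ with $\ell\le n_i\le2\ell$. Then
\[
\beta_{2s}\ge\frac{(cN)^j}{j!\,n_1!\cdots n_j!}
\ge(c/K)^j(2\ell)^{-2s}\ge(c/\log^2K)^s,
\]
because $K^j\le e^{2s}$. Together with (\ref{low1}), this shows that for large $K_0$
\[
P(-\delta)\ge(C_1K)^s\exp(-3s\log\log K).
\]

\emph{Return to positive $\lambda$.} By (\ref{up}), Lemma \ref{cartan} applies to
$P/(C_1K)^s$ with $M=3s\log\log K$. This gives (\ref{main}) with $P$ in place of
$\tilde f_s/f$. By (\ref{ends}), these two quantities differ by a factor between
$c$ and $C$, which is absorbed in the constants. \qed

\subsection{Proof of Corollary \ref{C1}}

Fix $\epsilon\in(0,1)$. By (\ref{count}), there is $B'\ge B$ such that
$\sum_iy_i\le B'N$ with probability at least $1-\epsilon$. Apply Theorem
\ref{T1}(b) to each such pattern, with $B'$ in place of $B$ and with exceptional
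measure $\epsilon'=\epsilon/(B'N+1)$.

Given $b$ and the total $\sum_iy_i$, the conditional probability of $y$ does not
depend on $\lambda$, and it is an upper bound for $g(y\mid b)$. These conditional
probabilities sum to one for each value of the total. Therefore
\[
\sum_{y:\,\sum_iy_i\le B'N}\ \sup_\lambda f(y;\lambda)\le B'N+1 .
\]
The probability that $y$ is such a pattern and that $\lambda$ lies in its
exceptional set is thus at most $\epsilon$. So (\ref{main}), with $\epsilon'$ in
place of $\epsilon$, holds with probability at least $1-2\epsilon$. Since
$N\le\log s$, we have $\log K\sim\log s$ and
$\log(2/\epsilon')\log\log K=o(\log s)$. The result follows. \qed

\section{Proofs for Section 4}

In example (\ref{ex}), $g(y\mid b)=1/\{4\cosh^2(ab_q/2)\}$. Hence $\hat b=0$,
$\hat C=U$ and
\[
e^{\nu(x)}=\gamma\Big(a\sum_kx_k\Big),\qquad
\gamma(t)=\frac{e^{t^2/4}}{\cosh^2(t/2)} .
\]
Put $\chi(u)=\int\cos(ux)\,\mu(dx)$.

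\subsection{Two lemmas}

The first lemma expresses the error, up to a negligible term, as the integral of a
function of constant sign.

\begin{lemma}\label{rep}
Let $\mu$ be a Gauss--Hermite rule or $N(0,1)$. Let $q\ge2$ and $r=q-s\ge1$. In
example (\ref{ex}),
\begin{equation}\label{fourier}
(-1)^s(Q_s-Q_q)e^\nu
=\int_{\mathbb R}\Gamma(\omega)\,J\{1-\chi(a\omega)\}\,d\omega+O(2^{-s}),
\end{equation}
with an absolute implied constant, where
\begin{align*}
\Gamma(\omega)&=\sum_{\tau\in\{\pi,3\pi,5\pi,\dots\}}
(4|\omega|+2\tau)\,e^{-\tau^2/4-\tau|\omega|}
\asymp(1+|\omega|)e^{-\pi|\omega|},\\
J(\xi)&=r\binom qs\int_0^\xi(\xi-t)^s(1-t)^{r-1}\,dt .
\end{align*}
The function $J$ is nonnegative on $[0,2]$, and
\begin{align}
J(\xi)&\ge\frac r{4q}\binom qs(\xi-1/q)^s
&&\text{for }1/q\le\xi\le2-1/q,\label{Jlow}\\
J(\xi)&\le q\binom qs\xi^s&&\text{for }0\le\xi\le1.\label{Jup}
\end{align}
\end{lemma}

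\begin{proof}
The poles of $\gamma$ are the points $\pm i\tau$, for $\tau=\pi,3\pi,\dots$. The
principal part at $i\tau$ is
\[
e^{-\tau^2/4}\{-4(t-i\tau)^{-2}-2i\tau(t-i\tau)^{-1}\}.
\]
The sum of all principal parts is therefore
\[
\gamma_1(t)=\sum_\tau e^{-\tau^2/4}\sum_\pm
\Big\{\frac4{(\tau\pm it)^2}+\frac{2\tau}{\tau\pm it}\Big\},
\]
which equals $\int e^{i\omega t}\Gamma(\omega)\,d\omega$ for real $t$.

The function $\gamma_2=\gamma-\gamma_1$ is even and entire. Outside the unit discs
about the poles, $\gamma_1$ and $\cosh^{-2}(t/2)$ are bounded. On the boundaries of
these discs, $e^{t^2/4}$ is bounded as well. By the maximum principle,
$|\gamma_2(t)|\le Ce^{|t|^2/4}$ everywhere. Cauchy's inequality on $|t|^2=4n$ then
bounds the coefficient of $t^{2n}$ by $C\{e/(4n)\}^n$.

By (\ref{mono}), $(Q_q-Q_s)(a\sum_kx_k)^{2n}$ vanishes for $n\le s$, because a
monomial of degree at most $2s$ in more than $s$ variables has an exponent equal to
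one. For $n>s$, it lies between zero and the normal moment
$v_0^n(2n-1)!!\le\sqrt2\,(2nv_0/e)^n$. Hence $\gamma_2$ contributes at most
$C\sum_{n>s}(v_0/2)^n=O(2^{-s})$ in absolute value. The same moment bound justifies
termwise integration when $\mu$ is normal.

For the function $\exp(i\omega a\sum_kx_k)$, the value of $\Delta_S$ is
$(-\xi)^{|S|}$, where $\xi=1-\chi(a\omega)\in[0,2]$. The value of $Q_s-Q_q$ is then
\[
\sum_{k\le s}\binom qk(-\xi)^k-(1-\xi)^q=(-1)^sJ(\xi),
\]
by Taylor's formula with integral remainder. This proves (\ref{fourier}).

If $\xi\le1$, the integrand in $J$ is nonnegative and at most $\xi^s$, which gives
(\ref{Jup}). If $1<\xi\le2$, pair $t\in[1,\xi]$ with $2-t$. The two points have the
same value of $|1-t|$, and the factor $(\xi-t)^s$ is at least as large at the
smaller point. So the integral over $[2-\xi,\xi]$ is nonnegative. In either case,
the whole integral is at least its part over $[0,\min(\xi,2-\xi)]$, where the
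integrand is nonnegative. Restricting further to $[0,1/q]$, and using
$(1-1/q)^q\ge1/4$, gives (\ref{Jlow}).
\end{proof}

The exact rate also requires a frequency at which all nonzero nodes have cosine
close to $-1$. Its existence is an arithmetic property of the Hermite zeros.

\begin{lemma}\label{arith}
For every Gauss--Hermite rule with $m\ge2$ nodes, $\sup_u\{1-\chi(u)\}=\kappa$.
\end{lemma}

\begin{proof}
Clearly $1-\chi\le\kappa$. The nodes are the zeros of the monic integer polynomial
\[
\mathrm{He}_m(x)=\sum_{j=0}^n(-1)^j\binom m{2j}(2j-1)!!\,x^{m-2j},
\qquad n=\lfloor m/2\rfloor .
\]
Since $\binom m{2j}\equiv\binom nj\pmod2$, we have
\[
\mathrm{He}_m(x)/x^{m-2n}\equiv(x^2+1)^n\equiv(x-1)^{2n}\pmod2 .
\]
Let $\mathfrak p$ be a prime ideal containing $2$ in the ring of integers of the
splitting field. The positive nodes $x_1,\dots,x_n$ all satisfy
$x_j\equiv1\pmod{\mathfrak p}$. Consequently, any integer relation
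$\sum_jk_jx_j=0$ forces $\sum_jk_j\in\mathfrak p\cap\mathbb Z=2\mathbb Z$.

By Kronecker's theorem, a point $(t_1,\dots,t_n)$ lies in the closure of
$\{(ux_1,\dots,ux_n):u\in\mathbb R\}$ modulo $2\pi$ if and only if
$\sum_jk_jt_j\in2\pi\mathbb Z$ for every such relation. The point $(\pi,\dots,\pi)$
has this property. So all the $\cos(ux_j)$ can be made arbitrarily close to $-1$ at
once.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\emph{Upper bound.} For $u\in[0,1]$, the second derivative of $R(u,\cdot)$ lies in
$[-1/4,1/4]$. Hence $|\nu(x)|\le|Ax|^2/8$. Since $\Psi-\hat\Sigma$ is positive
semidefinite, $\tr(AA^T)\le v$. Jensen's inequality and (\ref{subg}) give
\[
e^{-v/8}\le\E e^{\nu(X)}\le(1-v/4)^{-1/2}.
\]
Thus $f/f_L$ and $Q_qe^\nu$ are both $1+O(v)$, uniformly over the class. This
proves the first assertion.

At the nodes, $e^\nu\le\exp(vx_*^2q/8)=e^{o(q)}$. The measure $\mu-\delta_0$ has
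total variation norm $\kappa$, so
\[
|D_ke^\nu|\le e^{o(q)}\binom qk\kappa^k .
\]
The sequence $\binom qk\kappa^k$ is unimodal. It is therefore nondecreasing for
$k\le s$ or nonincreasing for $k\ge s$. We use $Q_s=\sum_{k\le s}D_k$ in the first
case and $Q_s=Q_q-\sum_{k>s}D_k$ in the second. In both cases,
\[
|Q_se^\nu|\le O(1)+e^{o(q)}\binom qs\kappa^s .
\]
Stirling's formula now gives the upper bound in (\ref{rate}).

\emph{Lower bound.} We may assume that $H(\rho)+\rho\log\kappa>0$. Take example
(\ref{ex}) with $v_0=v/4$. Its total predictor variance is less than $v$ for large
$q$. Fix $\xi_0\in(0,\kappa)$. By Lemma \ref{arith} and the continuity of $\chi$,
there are $0<u_1<u_2$ such that $\xi_0<1-\chi(u)<\kappa$ on $[u_1,u_2]$.

The integrand in (\ref{fourier}) is nonnegative, so we may restrict the integral to
$[u_1/a,u_2/a]$. Since $qv\to\infty$, we have $1/a=\sqrt{q/v_0}=o(q)$, and so
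$\Gamma\ge e^{-o(q)}$ on this interval. For large $q$, (\ref{Jlow}) yields
\[
(-1)^s(Q_s-Q_q)e^\nu\ge e^{-o(q)}\binom qs\xi_0^s-O(1).
\]
Letting $\xi_0$ increase to $\kappa$ proves (\ref{rate}). It also shows that
$\tilde f_s$ eventually has sign $(-1)^s$. \qed

\subsection{Proof of Theorem \ref{T3}}

We have $1\le\gamma(t)\le e^{t^2/4}$ for real $t$. Also
$Q_qe^\nu=f/f_L=\E\gamma(\sqrt{v_0}\,Z_1)$, which does not depend on $q$. This
proves the first assertion. It remains to estimate the integral in
(\ref{fourier}), where now $\xi=1-e^{-a^2\omega^2/2}$. Put
$\omega_*=\sqrt{q\log q/v_0}$. For fixed $t>0$ and integers $k\sim tr_q$,
\begin{equation}\label{binom}
\log\binom qk\sim\tfrac12k\log q\sim t\pi\omega_* .
\end{equation}

Suppose that $1\le q-s\le(1-\epsilon)r_q$, and put $\beta=1-\epsilon/2$. For
$|\omega|\le\beta\omega_*$, we have $\xi^s\le\exp(-sq^{-\beta^2/2})$. By
(\ref{Jup}), the integral is at most
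\[
Cq\binom qs\Big\{\exp(-sq^{-\beta^2/2})+(1+\omega_*)e^{-\beta\pi\omega_*}\Big\}.
\]
Since $sq^{-\beta^2/2}/\omega_*\to\infty$, (\ref{binom}) shows that this tends to
zero.

Suppose next that $\min(s,q-s)\ge(1+\epsilon)r_q$. On $[\omega_*,\omega_*+1]$ we
have $\xi\ge1-q^{-1/2}$. By (\ref{Jlow}), for large $q$ the integral is at least
\[
\frac cq\binom qs\exp(-4\sqrt q-\pi\omega_*),
\]
which tends to infinity by (\ref{binom}).

Finally, suppose that $s\to\infty$ and $s<(1+\epsilon)r_q$. Then $s=o(\sqrt q)$, and
for large $q$ we have $\xi-1/q\ge v_0s^2/(8q)$ on $[s,s+1]$. By (\ref{Jlow}) and
$\binom qs\ge(q/s)^s$, the integral is at least $c\,(e^{-\pi}v_0s/8)^s$. This also
tends to infinity. \qed

\end{document}
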